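# Sharp limits of orthonormal lower bounds in comparisons of dictionary-based and linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** To show that networks with units from a dictionary $G$ outperform all linear models, one needs a lower bound on the Kolmogorov width $d_n(G)$. A standard method exhibits orthonormal functions of small $G$-variation. We determine how much this method can lose in a real separable Hilbert space when the orthonormal set is chosen optimally. For every bounded dictionary and every $n$, the loss is at most a factor $10\sqrt n$. For every $\alpha>0$, we construct a dictionary with $d_n(G)\asymp n^{-\alpha}$ for which the loss has order $\sqrt n$ for all $n$. For $\alpha<1$, the translates of one periodic function attain this loss up to logarithms. For Riesz sequences with weights $i^{-\alpha}$, the worst loss is $n^{\gamma+o(1)}$, where $\gamma=\min\{\alpha,\,2\alpha/(4\alpha+1)\}$. It occurs even with Riesz constants arbitrarily close to one.

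*Keywords:* Variable-basis approximation; Kolmogorov width; Variational norms; Orthonormal subsets; Riesz sequences

## 1. Introduction

A *linear model* of complexity $n$ approximates all target functions from one $n$-dimensional subspace. A *variable-basis model*, such as a one-hidden-layer network, selects $n$ units from a dictionary $G$ separately for each target. A proof that the second model is superior on the unit ball of $G$-variation needs an upper bound on the variable-basis error and a lower bound on the Kolmogorov width $d_n(G)$.

Barron (1993) derived lower bounds for linear approximation from orthogonal families of trigonometric functions. Kůrková and Sanguineti (2002) gave the argument a general form: if $k>n$ orthonormal functions have $G$-variation at most $c$, then $d_n(G)\ge c^{-1}\sqrt{1-n/k}$. Orthogonal families serve the same purpose in model reduction (Greif & Urban, 2019; Li & Zhang, 2026). Nearly orthogonal families appear in the sharp estimates for shallow networks of Siegel and Xu (2024).

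Gnecco, Kůrková, and Sanguineti (2011) compared this method with a second one, based on singular numbers of integral operators. With eigenfunctions as the orthonormal set and a general estimate of their variations, they found the second method stronger. They also observed that other orthonormal sets can give larger bounds. This leaves open how close the *best* orthonormal set comes to the true width.

We answer this question. Let $\omega_n(G)$ be the best bound that orthonormal sets can give.

* For every bounded dictionary in a real separable Hilbert space, $d_n(G)\le10\sqrt n\,\omega_n(G)$ (Theorem 1).
* For every $\alpha>0$, there is a dictionary with $d_n(G)\asymp n^{-\alpha}$ for which both methods, fully optimized, give only the order $n^{-\alpha-1/2}$. This is also the order of its variable-basis error. Thus the dictionary beats all linear models by a factor of order $\sqrt n$, and neither method detects a difference in rates (Theorem 2). For $\alpha<1$, a convolution kernel has the same loss up to logarithms (Theorem 3).
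* For $G=\{i^{-\alpha}u_i\}$ with $(u_i)$ a Riesz sequence, $d_n(G)/\omega_n(G)=O(n^{\gamma(\alpha)})$, where
$$\gamma(\alpha):=\begin{cases}\alpha,&0<\alpha\le 1/4,\\[2pt] \dfrac{2\alpha}{4\alpha+1},&\alpha\ge1/4.\end{cases}$$
This exponent cannot be reduced, even when the Gram operator of $(u_i)$ is arbitrarily close to the identity (Theorems 4 and 5).

The closest earlier results that we know concern inscribed Euclidean balls. Pukhov (1979) bounded the $n$-width of a symmetric convex set by $\sqrt{\mathrm e(n+1)}$ times the radius of its largest $(n+1)$-dimensional ball; see Ullrich (2026) for recent comparisons of this kind. Taking an orthonormal basis in such a ball gives $d_n\le\sqrt{\mathrm e}\,(n+1)\,\omega_n$, and gives a factor of order $\sqrt n$ only after the index is doubled. Theorem 1 needs no change of index. In the other direction, the classical $\ell_1$-balls that separate Kolmogorov widths from Bernstein and Gelfand widths (Kashin, 1977) do not help, because the orthonormal method is exact for them.

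Section 2 defines the two optimized bounds. Section 3 proves the general estimate, and Section 4 constructs dictionaries that attain it. Section 5 treats Riesz sequences. Sections 6 and 7 contain examples and a discussion.

## 2. Two lower bounds on Kolmogorov width

Throughout, $G$ is a nonempty bounded subset of a real separable Hilbert space $\mathcal H$. The *$G$-variation* $\|\cdot\|_G$ is the Minkowski functional of $B_G:=\mathrm{cl\,conv}(G\cup-G)$. Let $\mathrm{span}_nG$ be the set of linear combinations of at most $n$ elements of $G$. The worst-case errors of the two models are
$$d_n(G):=\inf_{\dim V\le n}\ \sup_{f\in B_G}\mathrm{dist}(f,V),\qquad \delta_n(G):=\sup_{f\in B_G}\mathrm{dist}(f,\mathrm{span}_nG).$$
The first supremum is unchanged if $B_G$ is replaced by $G$. Constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ do not depend on $n$.

Let $\varepsilon_n(G)$ be the infimum of those $\varepsilon$ for which $G$ can be covered by $n$ sets of diameter at most $\varepsilon$. By Makovoz (1996), with an absolute constant $C$,
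$$\delta_{2n}(G)\le C\,\varepsilon_n(G)/\sqrt n.\tag{1}$$

To optimize the first method, set
$$\rho_k(G):=\sup_{f_1,\dots,f_k\ \text{orthonormal}}\ \min_i\frac1{\|f_i\|_G},\qquad \omega_n(G):=\sup_{k>n}\rho_k(G)\sqrt{1-\frac nk},$$
where $1/\infty$ and an empty supremum equal $0$. The theorem of Kůrková and Sanguineti (2002) states that $\omega_n(G)\le d_n(G)$. Since $\rho_k$ is non-increasing,
$$\rho_{2n}(G)/\sqrt2\le\omega_n(G)\le\rho_{n+1}(G).\tag{2}$$

For a Borel probability measure $\mu$ on $G$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of $\Sigma_\mu=\int g\otimes g\,\mathrm d\mu(g)$. The singular-number bound of Gnecco et al. (2011, Theorem 6) equals $\sqrt{\lambda_{n+1}(\mu)}$, where $\mu$ is the normalized image of the measure on the parameters. Its optimized value is
$$\tau_n(G):=\sup_\mu\sqrt{\lambda_{n+1}(\mu)}.$$

Known arguments describe the loss of the second method. In the next proposition, the first inequality is due to Ismagilov (1968), and the second adapts the volume maximization behind Pukhov's inequality.

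**Proposition 1.** *For every positive integer $n$,*
$$\sqrt{n+1}\,\tau_{2n}(G)\le d_n(G)\le\sqrt{\mathrm e(n+1)}\,\tau_n(G).$$
*In particular, $d_n(G)\asymp n^{-\alpha}$ implies $\tau_n(G)\asymp n^{-\alpha-1/2}$.*

**Proof.** If $\dim V\le n$, then $\int\mathrm{dist}(g,V)^2\mathrm d\mu\ge\sum_{j>n}\lambda_j(\mu)\ge(n+1)\lambda_{2n+1}(\mu)$. This gives the first inequality.

Let $\Pi$ be the supremum of $\lambda_1(\mu)\cdots\lambda_{n+1}(\mu)$. If $\Pi=0$, then $\dim\mathrm{span}\,G\le n$ and $d_n(G)=0$. Otherwise, choose $\mu$ whose product is at least $\Pi(1+1/n)^n/\mathrm e$. Let $V$ be spanned by its first $n$ eigenvectors, and let $P$ be the orthogonal projection onto $V$.

For $g\in G$ and $t=1/(n+1)$, the operator associated with $(1-t)\mu+t\,\mathrm{Dirac}_g$ dominates $(1-t)P\Sigma_\mu P+t\,g\otimes g$. Computing the corresponding Gram determinant gives
$$t(1-t)^n\lambda_1(\mu)\cdots\lambda_n(\mu)\,\mathrm{dist}(g,V)^2\le\Pi.$$
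Hence $\mathrm{dist}(g,V)^2\le\mathrm e(n+1)\lambda_{n+1}(\mu)$. □

## 3. Upper bounds on the loss of the orthonormal method

We first select orthogonal elements of $B_G$ greedily. Given $e_1,\dots,e_{j-1}$, let
$$a_j:=\sup\{\|f\| : f\in B_G,\ f\perp e_1,\dots,e_{j-1}\}.$$
If $a_j>0$, choose a unit vector $e_j\perp e_1,\dots,e_{j-1}$ with $0.99\,a_je_j\in B_G$. Otherwise, set $e_j=0$. The sequence $(a_j)$ is non-increasing.

The next two lemmas relate this sequence to $d_n(G)$ and to $\omega_n(G)$.

**Lemma 1.** *For all integers $m\ge n\ge1$,*
$$d_n(G)^2\le(m-n)\,a_{n+1}^2+(1+\sqrt m)^2a_{m+1}^2.$$

**Proof.** Denote the right-hand side by $M$. If $a_{n+1}=0$, then $B_G\subseteq\mathrm{span}\{e_1,\dots,e_n\}$, so assume $a_{n+1}>0$. For $h=(h_1,\dots,h_n)\in\mathcal H^n$, put
$$\Psi(x,h):=\Big\|x-\sum_{j\le n}\langle x,e_j\rangle h_j\Big\|^2.$$

Let $\mu$ be a finitely supported probability measure on $B_G$. Apply Gram–Schmidt orthonormalization in $\mathcal L^2_\mu$ to the functions $x\mapsto\langle x,e_j\rangle$, $j\le m$. This gives $\psi_1,\dots,\psi_{m'}$, of which the first $n'$ span the functions with $j\le n$. Here $m'\le m$ and $m'-n'\le m-n$. Put $v_i:=\int\psi_i(x)\,x\,\mathrm d\mu(x)$.

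For every $\psi$, the vector $\int\psi(x)\,x\,\mathrm d\mu$ has variation at most $\|\psi\|_{\mathcal L^2_\mu}$. For $i>n'$, the vector $v_i$ therefore lies in $B_G$. It is also orthogonal to $e_1,\dots,e_n$, so $\|v_i\|\le a_{n+1}$.

For $x$ in the support of $\mu$, the residual $x-\sum_{i\le m'}\psi_i(x)v_i$ is orthogonal to $e_1,\dots,e_m$ and has variation at most $1+(\sum_i\psi_i(x)^2)^{1/2}$. Its mean squared norm is thus at most $(1+\sqrt m)^2a_{m+1}^2$. By Pythagoras' theorem,
$$\inf_h\int\Psi(x,h)\,\mathrm d\mu\le\int\Big\|x-\sum_{i\le m'}\psi_i(x)v_i\Big\|^2\mathrm d\mu+\sum_{i>n'}\|v_i\|^2\le M.$$

Fix $\eta>0$ and a finite set $F\subset B_G$ containing $0.99\,a_je_j$ for $j\le n$. The integral of $\Psi$ is convex and continuous in $h$, and linear in $\mu$ on the simplex of probability measures on $F$. By the minimax theorem, the set
$$\{h:\Psi(x,h)\le M+\eta\ \text{ for all }x\in F\}$$
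is nonempty. It is closed and convex, and it is bounded because $F$ contains the points $0.99\,a_je_j$. As $F$ varies, these weakly compact sets have the finite intersection property. A common point $h$ gives $d_n(G)^2\le M+\eta$. □

Using only the vectors $e_j$ as orthonormal sets would leave a logarithmic factor in the final estimate. We avoid it by mixing long and short directions with Haar matrices.

**Lemma 2.** *For $1\le r\le n$ and $q=\sqrt{r/(n+r)}$,*
$$\min\{q\,a_{n+1},\,a_{n+r}\}\le4\,\omega_n(G).$$

**Proof.** Assume $a_{n+r}>0$. Let $t$ be the largest power of two with $tr\le n+r$, so that $t^{-1/2}\le\sqrt2\,q$. Consider the orthogonal $t\times t$ matrix whose columns are the Haar vectors. Its first column is constant, with entries $t^{-1/2}$. In each row, the other nonzero entries have absolute values $2^{-1/2},2^{-1},\dots,t^{-1/2}$, whose sum is less than $1+\sqrt2$.

Form $r$ disjoint groups, each containing one of $e_{n+1},\dots,e_{n+r}$ and $t-1$ of $e_1,\dots,e_n$. In each group, take the $t$ linear combinations given by the rows of the matrix, assigning the first column to the vector with index above $n$. Together with the unused vectors among $e_1,\dots,e_n$, these form an orthonormal set of size $n+r$. Their variations are at most
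$$\frac1{0.99}\Big(\frac{1+\sqrt2}{a_{n+1}}+\frac{\sqrt2\,q}{a_{n+r}}\Big)\le\frac{4q}{\min\{q\,a_{n+1},a_{n+r}\}}.$$
The statement follows from $\omega_n(G)\ge q\,\rho_{n+r}(G)$. □

**Theorem 1.** *For every bounded dictionary $G\subset\mathcal H$ and every positive integer $n$,*
$$\omega_n(G)\le d_n(G)\le10\sqrt n\,\omega_n(G).$$

**Proof.** Write $\omega=\omega_n(G)$. By (2), $0.99\,a_{2n}\le\sqrt2\,\omega$. So the number $r$ of indices $j>n$ with $a_j>4\omega$ is at most $n-1$.

Put $m=n+r$. Then $a_{m+1}\le4\omega$. Moreover, $r\,a_{n+1}^2\le16m\,\omega^2$: this is trivial for $r=0$ and follows from Lemma 2 otherwise. Lemma 1 gives
$$d_n(G)^2\le16\omega^2\big(m+(1+\sqrt m)^2\big)\le16\omega^2(3m+2)\le96\,n\,\omega^2.\qquad\square$$

## 4. Dictionaries with the largest loss

To bound $\omega_n(G)$ from above, we must rule out all orthonormal sets at once. The following criterion also rules out nearly orthonormal ones. Recall that vectors $f_i$ have *Bessel bound* $b$ if $\sum_i\langle x,f_i\rangle^2\le b\|x\|^2$ for all $x$.

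**Lemma 3.** *Let $\eta>0$, and let $Q$ be a Hilbert–Schmidt operator such that $\|f\|\le\|Qf\|+\eta$ for all $f\in B_G$. If $k$ unit vectors have Bessel bound $b$ and $k\ge4b\|Q\|_{HS}^2$, then one of them has $G$-variation at least $1/(2\eta)$.*

**Proof.** We have $\sum_i\|Qf_i\|^2\le b\|Q\|_{HS}^2\le k/4$, so $\|Qf_i\|\le1/2$ for some $i$. By homogeneity, $1\le1/2+\eta\|f_i\|_G$. □

We build such operators from the matrices of compressed sensing. Call a real or complex matrix $\Phi$ an *$s$-isometry* if its columns have norm one and $\frac12\|w\|_2\le\|\Phi w\|_2\le\frac32\|w\|_2$ whenever $w$ has at most $s$ nonzero entries. There is an absolute constant $c>0$ such that, for all $1\le k\le N$, the following $k\times N$ $s$-isometries exist.

(a) A real matrix with entries $\pm k^{-1/2}$, with $s\ge ck/\ln(\mathrm eN/k)$ (Baraniuk, Davenport, DeVore, & Wakin, 2008).

(b) A matrix with rows $k^{-1/2}(\mathrm e^{-2\pi\iota mp/N})_{p=0}^{N-1}$ for a list of $k$ residues $m$ modulo $N$, repetitions allowed, with $s\ge ck/\ln^4(\mathrm eN)$ (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.31). Here $\iota$ is the imaginary unit.

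Every $s$-isometry satisfies, for all $w$,
$$\|w\|_2\le2\|\Phi w\|_2+\frac{4\|w\|_1}{\sqrt s},\qquad\|\Phi w\|_2\le\frac32\Big(\|w\|_2+\frac{\|w\|_1}{\sqrt s}\Big).\tag{3}$$
Indeed, as in Candès, Romberg, and Tao (2006), split $w$ into blocks $w^0,w^1,\dots$ of $s$ entries in decreasing order of magnitude. Then $\sum_{i\ge1}\|w^i\|_2\le\|w\|_1/\sqrt s$, and the triangle inequality gives (3).

Fix $\alpha>0$ and one of the two cases, with scalar field $\mathbb F$. For $0\le l\le j$, choose a $2^{j-l}\times2^j$ matrix $\Phi_{j,l}$ as above, except that $\Phi_{j,0}$ is the identity in case (a) and the unitary Fourier matrix in case (b). Then $\Phi_{j,l}$ is an $s$-isometry with $s\ge c\,2^{j-l}/L_{j,l}$, where
$$L_{j,l}:=l+1\ \text{ in case (a)},\qquad L_{j,l}:=(j+1)^4\ \text{ in case (b)}.$$
Regard $\mathcal H_j:=\bigoplus_{l=0}^j\mathbb F^{2^{j-l}}$ as a real Hilbert space, and define $U_j:\mathbb F^{2^j}\to\mathcal H_j$ by
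$$U_jw:=2^{-\alpha j}\Big(\frac{\Phi_{j,l}w}{l+1}\Big)_{l=0}^{j}.$$
Thus $U_jw$ consists of a copy of $w$ and compressed copies of all smaller dyadic lengths. Note that $\|U_jw\|\le2^{1-\alpha j}\|w\|_1$.

**Lemma 4.** *For every integer $J\ge0$, there is an operator $Q$ on $\bigoplus_j\mathcal H_j$ with $\|Q\|_{HS}^2\le C_\alpha2^J$ such that every $f=(U_jw_j)_{j\ge0}$ satisfies*

(i) *$\|f\|\le\|Qf\|+C_\alpha2^{-J(\alpha+1/2)}$ in case (a), if $\|w_j\|_1\le1$ for all $j$;*

(ii) *$\|f\|\le\|Qf\|+C_\alpha(J+1)^32^{-J(\alpha+1/2)}$ in case (b), if $\|w_j\|_1\le j+1$ for all $j$.*

**Proof.** For $l\ge0$, let $P_{j,l}$ project $\mathcal H_j$ onto its components with index at least $l$. Its real rank is at most $2^{j-l+2}$. Put $\xi:=(L_{j,l}2^{l-j})^{1/2}\|w\|_1$. We claim that, with an absolute constant $C$,
$$\|U_jw\|\le C(l+1)\|P_{j,l}U_jw\|+C\,2^{-\alpha j}\xi.\tag{4}$$
For $l>j$, this holds because $\xi\ge\|w\|_1$. For $l'<l\le j$, the two inequalities (3) give
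$$\|\Phi_{j,l'}w\|_2\le C'(\|w\|_2+\xi)\le C''(\|\Phi_{j,l}w\|_2+\xi).$$
Also, $2^{-\alpha j}\|\Phi_{j,l}w\|_2\le(l+1)\|P_{j,l}U_jw\|$. Since $\sum_{l'}(l'+1)^{-2}<2$, (4) follows.

For $j\le J$, let $Q_j$ be the identity on $\mathcal H_j$. For $j=J+i$ with $i\ge1$, put $l_j:=\lceil(1+\alpha)i\rceil$ and $Q_j:=C(l_j+1)P_{j,l_j}$. Then $2^{J-\alpha i-1}\le2^{j-l_j}\le2^{J-\alpha i}$. So $Q:=\bigoplus_jQ_j$ satisfies
$$\|Q\|_{HS}^2\le2^{J+3}+4C^2\,2^J\sum_{i\ge1}(l_{J+i}+1)^22^{-\alpha i}\le C_\alpha2^J.$$
By (4) and the triangle inequality in $\ell_2$,
$$\|f\|\le\|Qf\|+\sqrt2\,C\,2^{-J(\alpha+1/2)}\sum_{i\ge1}2^{-\alpha i/2}\,L_{J+i,\,l_{J+i}}^{1/2}\,\|w_{J+i}\|_1.$$
The last sum is $O_\alpha(1)$ in case (i) and $O_\alpha((J+1)^3)$ in case (ii). □

The next theorem shows that a single dictionary attains the order in Theorem 1 for all $n$.

**Theorem 2.** *For every $\alpha>0$, there is a countable precompact dictionary $G\subset\ell_2$ with*
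$$d_n(G)\asymp n^{-\alpha},\qquad\omega_n(G)\asymp\tau_n(G)\asymp\delta_n(G)\asymp n^{-\alpha-1/2}.$$
*Moreover, among any $k$ unit vectors with Bessel bound $b$, one has $G$-variation at least $c_\alpha(k/b)^{\alpha+1/2}$.*

**Proof.** In case (a), let $G\subset\bigoplus_j\mathcal H_j\cong\ell_2$ consist of the columns of all the $U_j$. Fewer than $2^J$ of them have $j<J$, and the others have norm at most $2^{1-\alpha J}$. Hence $d_n(G)\le\varepsilon_n(G)\lesssim n^{-\alpha}$, and (1) gives $\delta_n(G)\lesssim n^{-\alpha-1/2}$.

Choose $j$ with $2n\le2^j<4n$, and project onto the component $l=0$ of $\mathcal H_j$. This maps the columns of $U_j$ to $2^j$ orthogonal vectors of length $2^{-\alpha j}$, and all other elements of $G$ to zero. Projections do not increase widths, so $d_n(G)\ge2^{-\alpha j}/\sqrt2$. Projecting the average of these columns likewise gives $\delta_n(G)\ge2^{-\alpha j-j}\sqrt{2^j-n}\gtrsim n^{-\alpha-1/2}$.

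The inequality in Lemma 4(i) holds on $B_G$. Apply Lemma 3 with the largest $J\ge0$ such that $4bC_\alpha2^J\le k$. This proves the last assertion. If there is no such $J$, that assertion follows from $\|f\|_G\ge\|f\|/2$.

Taking $b=1$ and using (2), we get $\omega_n(G)\lesssim n^{-\alpha-1/2}$. Theorem 1 and Proposition 1 give the remaining estimates. □

Up to logarithms, the same loss occurs for the convolution units considered in Example 4 of Gnecco et al. (2011).

**Theorem 3.** *For every $\alpha\in(0,1)$, there is a function $h(t)=\sqrt2\sum_{m\ge1}c_m\cos2\pi mt$ in $\mathcal L^2([0,1])$, with all $c_m>0$, such that $G=\{h(\cdot-y):y\in[0,1]\}$ satisfies*
$$d_n(G)\asymp n^{-\alpha},\qquad\delta_n(G)\lesssim n^{-\alpha-1/2},\qquad\omega_n(G)\lesssim n^{-\alpha-1/2}\ln^3(n+1).$$

**Proof.** Use case (b), representing residues modulo $2^j$ by the integers in $I_j=[2^j,2^{j+1})$. For $m\in I_j$, let $\nu_l(m)$ be the number of rows of $\Phi_{j,l}$ with frequency $m$, and set
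$$c_m^2:=2^{-2\alpha j}\sum_{l=0}^j\frac{2^{l-j}\,\nu_l(m)}{(l+1)^2}.$$
Then $c_m^2\ge2^{-2\alpha j-j}$ and $\sum_{m\in I_j}c_m^2\le2^{1-2\alpha j}$.

Truncating the Fourier series gives $d_n(G)\lesssim n^{-\alpha}$. For uniformly distributed $y$, the operator $\Sigma_\mu$ has eigenvalues $c_m^2/2$, each twice. So $\tau_n(G)\gtrsim n^{-\alpha-1/2}$, and Proposition 1 gives $d_n(G)\gtrsim n^{-\alpha}$. Since $\alpha<1$,
$$\|h(\cdot-y)-h\|^2\lesssim\sum_j2^{-2\alpha j}\min\{1,4^jy^2\}\lesssim|y|^{2\alpha}.$$
Thus $\varepsilon_n(G)\lesssim n^{-\alpha}$, and (1) gives the bound on $\delta_n(G)$.

Let $f=\sum_ix_ih(\cdot-y_i)$ be a finite sum with $\sum_i|x_i|\le1$, and put $F(m):=\sum_ix_i\mathrm e^{-2\pi\iota my_i}$. Define $w_j\in\mathbb C^{2^j}$ by
$$w_{j,p}:=\sum_ix_i\,2^{-j}\sum_{m\in I_j}\mathrm e^{2\pi\iota m(p2^{-j}-y_i)}.$$
The estimate $|\sum_{m\in I_j}\mathrm e^{2\pi\iota mt}|\le\min\{2^j,1/\mathrm{dist}(t,\mathbb Z)\}$ gives $\|w_j\|_1\le C(j+1)$. Discrete Fourier inversion gives $F(m)=\sum_pw_{j,p}\mathrm e^{-2\pi\iota mp/2^j}$ for $m\in I_j$. Therefore
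$$\|f\|^2=\sum_{m\ge1}c_m^2|F(m)|^2=\sum_j\|U_jw_j\|^2.$$
So $f\mapsto(U_jw_j)_j$ extends to a linear isometry on the closed span of $G$. Compose it with the operator of Lemma 4(ii), rescaling by $C$. Lemma 3 and (2) then give the bound on $\omega_n(G)$. □

## 5. Weighted Riesz dictionaries

The balls in Section 4 contain no large nearly orthonormal families of long vectors. We now consider dictionaries that are themselves nearly orthogonal. Any loss then comes from the requirement of exact orthogonality.

A sequence $(u_i)_{i\ge1}$ is a *Riesz sequence with constant $b\ge1$* if
$$b^{-1}\|x\|_2^2\le\Big\|\sum_ix_iu_i\Big\|^2\le b\|x\|_2^2\qquad\text{for all }x\in\ell_2.$$
For $G=\{i^{-\alpha}u_i\}$, we have $\|\sum_ix_iu_i\|_G=\sum_ii^\alpha|x_i|$. Also, $d_n(G)\asymp n^{-\alpha}$, because $G$ is an isomorphic image of the orthogonal dictionary with the same weights.

We use the following theorem of Marcus, Spielman, and Srivastava (2015, Corollary 1.5): *for every positive integer $r$, a finite family of unit vectors with Bessel bound $b'$ can be partitioned into $r$ parts whose Gram matrices have norm at most $(1+\sqrt{b'/r})^2$.* Their statement concerns tight frames. This version follows by adding short vectors to complete the family to a tight frame.

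**Theorem 4.** *Let $\alpha>0$, let $(u_i)$ be a Riesz sequence with constant $b$, and let $G=\{i^{-\alpha}u_i\}$. Then for every positive integer $n$,*
$$\omega_n(G)\ge c_{\alpha,b}\,n^{-\alpha-\gamma(\alpha)}.$$

**Proof.** By (2), it suffices to find $n$ orthonormal vectors with variations $O(n^{\alpha+\gamma(\alpha)})$. We give two constructions, each valid for every $\alpha$.

*Symmetric orthogonalization.* Let $N=\lceil16b^2n^2\rceil$ and $v_i=u_i/\|u_i\|$ for $i\le N$. These vectors have Bessel bound $b^2$, so $\sum_{i\ne i'}\langle v_i,v_{i'}\rangle^2\le b^2N$. By averaging, some $2n$ of them have corresponding sum at most $4b^2n^2/N$. Keep the $n$ whose rows contribute least; each of these rows contributes at most $4b^2n/N$.

Let $\Gamma$ be the Gram matrix of the retained vectors. By the Cauchy–Schwarz inequality, the absolute row sums of $\Gamma-I$ are at most $2bn/\sqrt N\le1/2$. By the binomial series, those of $\Gamma^{-1/2}$ are at most $\sqrt2$. The combinations of the $v_i$ given by the rows of $\Gamma^{-1/2}$ are orthonormal. Their variations are at most $\sqrt{2b}\,N^\alpha\lesssim n^{2\alpha}$.

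*Correction by units of low index.* Let $E=\mathrm{span}\{u_1,\dots,u_n\}$, with orthogonal projection $P$. Every $z\in E$ satisfies
$$\|z\|_G\le\sqrt b\,n^{\alpha+1/2}\|z\|.\tag{5}$$
Let $r$ be a positive integer. Since $\sum_i\|Pu_i\|^2\le bn$, at least $rn$ indices $i\in(rn,3rn]$ satisfy $\|Pu_i\|^2\le b/r$. For these indices, set $v_i=(u_i-Pu_i)/\|u_i-Pu_i\|$. The denominators are at least $b^{-1/2}$, so the $v_i$ have Bessel bound $b^2$.

By the partition theorem, some $n$ of them have Gram matrix $\Gamma\preceq(1+\eta)I$, where $\eta=3b^2/\sqrt r$. We complete them to an orthogonal family, as in Naimark's dilation. Since $\dim E=n$, the positive semidefinite matrix $(1+\eta)I-\Gamma$ is the Gram matrix of some vectors $z_i\in E$, and $\|z_i\|^2=\eta$. The vectors $(v_i+z_i)/\sqrt{1+\eta}$ are then orthonormal. By (5), their variations are at most
$$C_{\alpha,b}\big((rn)^\alpha+n^{\alpha+1/2}r^{-1/4}\big).$$
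For $r=\lceil n^{2/(4\alpha+1)}\rceil$, this is $O(n^{\alpha+2\alpha/(4\alpha+1)})$. □

The next theorem shows that no other construction improves the exponent in general. Its proof compares small-ball probabilities with the size of a net, an approach that goes back to Gluskin (1981). We write $s_i(X)$ for the $i$-th largest singular value of a matrix $X$, with $s_i(X)=0$ beyond its rank.

**Theorem 5.** *For every $\alpha>0$ and $\theta\in(0,1/2]$, there is a sequence $(u_i)$ in $\ell_2$ whose Gram operator $M$ satisfies $\|M-I\|\le\theta$ and for which $G=\{i^{-\alpha}u_i\}$ has*
$$\omega_n(G)=n^{-\alpha-\gamma(\alpha)+o(1)}.$$

**Proof.** Let $Z_j$, $j\ge0$, be independent $2^j\times2^j$ matrices with independent standard normal entries. Put
$$M_j:=I+\frac\theta8\,2^{-j/2}(Z_j+Z_j^T),\qquad M:=\bigoplus_jM_j,$$
where block $j$ has indices $2^j\le i<2^{j+1}$. By Davidson and Szarek (2001, Theorem II.13), $\Pr(\|Z_j\|>4\cdot2^{j/2})\le\exp(-2^{j+1})$. Hence $\|M-I\|\le\theta$ with positive probability. On this event, let the $u_i$ be the columns of $M^{1/2}$.

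Fix a rational number $\kappa$ with
$$1<\kappa<1+\frac{\gamma(\alpha)}\alpha=\min\Big\{2,\frac{4\alpha+3}{4\alpha+1}\Big\}.$$
We show that, almost surely on this event, $\rho_n(G)\le n^{-\alpha\kappa}$ for all large $n$. There are countably many such $\kappa$, so (2) and Theorem 4 then give the statement.

Set
$$N=n^\kappa,\qquad J=\lceil(2+2/\alpha)\log_2n\rceil,\qquad\Lambda=\exp\sqrt{\ln n},\qquad T=\lceil(\ln n)^{1/4}\rceil,$$
$$p_t=\lfloor n\Lambda^{-t}\rfloor\quad(1\le t\le T),\qquad k=\lfloor n\Lambda^{-2T-1}\rfloor,\qquad R_j=(N2^{-j})^\alpha.$$
The numbers $p_t$ and $k$ are all $n^{1-o(1)}$. Every $o(1)$ below depends only on $n,\alpha,\kappa,\theta$.

*Step 1: a property of the random matrices.* Let $\mathcal N$ be the set of tuples $Y=(Y_j)_{j\le J}$ of $2^j\times n$ matrices in which each column of $Y_j$ is $R_j$ times an average of $k$ vectors, each zero or a signed coordinate vector. Then
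$$\ln\mathrm{card}\,\mathcal N=O(nk\ln^2n)=o(p_T^2).$$
Put $E(Y):=\sum_{j\le J}Y_j^TM_jY_j-I$. We claim that almost surely, for all large $n$,
$$\Big(\prod_{i\le m}s_i(E(Y))\Big)^{1/m}\ge\frac\theta8\,2^{-j/2}\,s_{6m}(Y_j)^2\sqrt m\tag{6}$$
for all $Y\in\mathcal N$, all $j\le J$, and all integers $m\in[p_T/8,n/6]$.

Fix $Y,j,m$ with $\sigma:=s_{6m}(Y_j)>0$. The singular value decomposition gives contractions $V_1,V_2$, with $4m$ and $2m$ columns, such that $Y_jV_1=\sigma W_1$ and $Y_jV_2=\sigma W_2$, where $[W_1\ W_2]$ has orthonormal columns. The entries of $W_1^T(Z_j+Z_j^T)W_2$ are independent normal variables of variance $2$. So, conditionally on the other $Z_{j'}$, the matrix
$$\Big(\frac\theta8\,2^{-j/2}\sigma^2\Big)^{-1}V_1^TE(Y)V_2$$
has size $4m\times2m$ and independent normal entries of variance $2$, with some means.

Call a column of this matrix *bad* if its distance from the span of the preceding columns is at most $\sqrt m$. A normal variable $\zeta$ of variance $2$ satisfies $\mathbb E\,\mathrm e^{-\zeta^2}\le5^{-1/2}$, whatever its mean. The orthogonal complement of the preceding columns has dimension at least $2m$. By Markov's inequality, a column is therefore bad with conditional probability at most $(\mathrm e/5)^m\le\mathrm e^{-m/2}$.

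It follows that $m$ or more columns are bad with probability at most $4^m\mathrm e^{-m^2/2}$. Otherwise, some $m$ columns span a parallelepiped of volume at least $m^{m/2}$, which implies (6). Summed over $Y,j,m$, the failure probabilities are at most $\exp(-c'p_T^2)$ for large $n$, with $c'>0$. The Borel–Cantelli lemma proves the claim.

*Step 2: choice of a scale.* Let $n$ be large, and suppose that $n$ orthonormal vectors have variations at most $N^\alpha$. Arrange their coefficients with respect to $(u_i)$ as columns, and let $X_j$ be block $j$ of the resulting matrix. Then
$$\sum_{j\ge0}X_j^TM_jX_j=I,\qquad\|X_j\|^2\le2,\tag{7}$$
and every column $(x_j)_j$ satisfies $\sum_j2^{\alpha j}\|x_j\|_1\le N^\alpha$. Since $N^\alpha2^{-\alpha J}\le n^{-2}$, the terms of (7) with $j>J$ have total norm at most $2n^{-3}$.

Each column has squared $\ell_2$-norm at least $2/3$. The blocks with $2^j>2^{1/\alpha}N$ contribute at most $1/4$ of this amount in absolute terms, which leaves at least $1/3$. So some $j\le J$ with $2^j\le2^{1/\alpha}N$ satisfies
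$$\frac n{3(J+1)}\le\|X_j\|_{HS}^2\le2p_1+n\,s_{p_1}(X_j)^2.$$
Define $\nu(p):=\max_{j\le J}2^{-j/2}s_p(X_j)^2$. Since $p_1=o(n/J)$,
$$n^{-o(1)}N^{-1/2}\le\nu(p_1)\le\dots\le\nu(p_T)\le2.$$
As $\kappa<2$, the ratio of the two ends is at most $n$ for large $n$. So some $t<T$ has $\nu(p_{t+1})\le n^{1/(T-1)}\nu(p_t)$.

Write $p=p_t$, $q=p_{t+1}$, $\nu=\nu(p)$, and $N_j=\min\{2^j,N\}$. Then $\nu\ge n^{-o(1)}N^{-1/2}$, in particular $\nu\ge1/n$, and
$$s_q(X_j)\le n^{o(1)}\,\nu^{1/2}N_j^{1/4}\qquad(j\le J).\tag{8}$$
For $2^j\le N$, this follows from the choice of $t$. For $2^j>N$, it follows from $\|X_j\|^2\le2$ and the lower bound on $\nu$.

*Step 3: passage to the net.* The columns of $X_j$ have $\ell_1$-norm at most $R_j$. Maurey's sampling argument therefore gives $Y\in\mathcal N$ such that the columns of $D_j:=Y_j-X_j$ have $\ell_2$-norm at most $R_j/\sqrt k$. Thus
$$s_q(D_j)\le\|D_j\|_{HS}/\sqrt q\le R_j\,n^{-1/2+o(1)}.$$
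For $2^j\ge q$, comparing the endpoints $2^j=q$ and $2^j=N$ gives
$$R_j(N_jN)^{1/4}\le\max\{N^{1/2},\,N^{\alpha+1/4}q^{1/4-\alpha}\}\le n^{1-c+o(1)},$$
where $c:=1-\max\{\kappa/2,\ \kappa(\alpha+\frac14)+\frac14-\alpha\}$. The restrictions on $\kappa$ give $0<c<1/2$. Hence
$$s_q(D_j)\le n^{1/2-c+o(1)}\,\nu^{1/2}N_j^{-1/4}.$$
Combining this with (8) and $N_j\ge q$, we obtain
$$s_q(D_j)\,s_q(X_j)+s_q(D_j)^2\le\nu\,n^{1/2-c+o(1)}.\tag{9}$$
For $2^j<q$, the left-hand side is zero, so (9) holds for all $j\le J$.

By (7), $E(Y)$ differs by at most $2n^{-3}$ in norm from
$$\sum_{j\le J}\big(D_j^TM_jX_j+X_j^TM_jD_j+D_j^TM_jD_j\big).$$
Use (9) and the inequalities $s_{i+i'-1}(AB)\le s_i(A)s_{i'}(B)$ and $s_{i+i'-1}(A+B)\le s_i(A)+s_{i'}(B)$. With $r=6q(J+1)$, they give
$$s_r(E(Y))\le\nu\,n^{1/2-c+o(1)}.$$
Let $m=\lfloor p/7\rfloor$. Then $r/m=O(J/\Lambda)=o(1)$. Moreover, $\|E(Y)\|$ and $1/\nu$ are bounded by fixed powers of $n$. So the first $r$ singular values affect the geometric mean by at most a factor $n^{o(1)}$, and
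$$\Big(\prod_{i\le m}s_i(E(Y))\Big)^{1/m}\le\nu\,n^{1/2-c+o(1)}.\tag{10}$$

*Step 4: the contradiction.* Choose $j\le J$ with $s_p(X_j)^2=2^{j/2}\nu$. Necessarily $2^j\ge p$, so (9) gives $s_q(D_j)\le s_p(X_j)/2$ for large $n$. Since $6m+q-1\le p$,
$$s_{6m}(Y_j)\ge s_p(X_j)-s_q(D_j)\ge s_p(X_j)/2.$$
The right-hand side of (6) is therefore at least $\theta\nu\sqrt m/32=\nu\,n^{1/2-o(1)}$. For large $n$, this contradicts (10). □

## 6. Examples

### 6.1. The square wave

Let $G$ consist of the translates of the square wave $h$ of period one. For this dictionary, Gnecco et al. (2011, Example 4) obtained a singular-number lower bound and a variable-basis upper bound, both of order $1/n$.

The usual argument with disjoint supports gives more. The $k$ functions
$$\tfrac12\Big(h\big(\cdot-\tfrac i{2k}\big)-h\big(\cdot-\tfrac{i+1}{2k}\big)\Big),\qquad0\le i<k,$$
lie in $B_G$, are orthogonal, and have norm $k^{-1/2}$. By (2), $\omega_n(G)\ge1/(2\sqrt n)$, while $d_n(G)\le\varepsilon_n(G)\lesssim n^{-1/2}$. So the orthonormal method gives the correct order here.

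The kernel of Theorem 3 with $\alpha=1/2$ has widths of the same order. For that kernel, orthonormal sets give at most $O(n^{-1}\ln^3n)$.

### 6.2. Intermediate rates

By Theorem 1, if $d_n(G)\asymp n^{-\alpha}$ and $\omega_n(G)\asymp n^{-\beta}$, then $\alpha\le\beta\le\alpha+1/2$. Every such pair with $\alpha>0$ occurs.

Add to the dictionary of Theorem 2 the vectors $i^{-\beta}e_i'$, where $(e_i')$ is an orthonormal basis of a new orthogonal summand. The widths keep the order $n^{-\alpha}$, and $\rho_k\ge k^{-\beta}$. For the reverse estimate, add to the operator of Lemma 4 the projection onto $e_1',\dots,e_{2^J}'$. Lemma 3 then applies with $\|Q\|_{HS}^2=O(2^J)$ and $\eta=O(2^{-\beta J})$, and gives $\rho_k=O(k^{-\beta})$.

## 7. Discussion

For bounded dictionaries in Hilbert spaces, the best orthonormal lower bound can be improved by at most a factor $10\sqrt n$. A factor of this order is attained at every power rate of decay of the widths.

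At such rates, the two methods compared by Gnecco et al. (2011) behave differently. The optimized bound from a single singular number always loses the order $\sqrt n$. The optimized orthonormal bound can lose any power of $n$ with exponent between $0$ and $1/2$. For weighted Riesz sequences, its worst exponent is $\gamma(\alpha)<1/2$. In that class, (1) shows that it always detects an advantage of the dictionary for large $n$, although it may understate that advantage polynomially.

These limitations do not apply to bounds that use sums of eigenvalues, as Proposition 1 shows. We have not determined the best constant in Theorem 1, nor whether the logarithms in Theorem 3 and the factor $n^{o(1)}$ in Theorem 5 can be removed.
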